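\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Polygon Shortening Flow That Keeps Simple $n$-gons Simple and, for $n\neq4$, Makes Them Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Euclidean curve shortening, an embedded closed curve stays embedded, becomes convex, and collapses to a circular point. We prove the corresponding theorem for an explicit flow of polygons, whose vertices may be viewed as robots that must rendezvous. Every simple $n$-gon stays simple and becomes convex, its perimeter decreases, and its area decreases at the rate $2\pi$. For $n\ne4$ its limiting shape is regular. Each robot pursues the midpoint of its two neighbors, and a nonlocal correction acts only when the polygon is nonconvex and close to touching itself. Some nonlocality is necessary: for $n\ge 6r+3$, no continuous, isometry-invariant law using $r$ neighbors on each side both shortens the regular $n$-gon and preserves simplicity.
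\end{abstract}

\section{Introduction}
In the \emph{rendezvous problem}, $n$ mobile robots must be steered to a common point. Smith, Broucke, and Francis \cite{SBF} asked that the formation also become more orderly along the way. They regarded the positions $z_1,\dots,z_n\in\mathbb C$ as the vertices of a polygon, and took as their model the Euclidean curve shortening flow
\begin{equation}\label{eq:csf}
\partial\mathbf x/\partial t=k\mathbf N,
\end{equation}
where $k$ is the curvature and $\mathbf N$ the inner normal. By the Gage-Hamilton-Grayson Theorem \cite{Gage,GH,Grayson}, a smooth embedded closed curve moving by \eqref{eq:csf} stays embedded, becomes convex, and collapses with a circular limiting shape. Its length decreases, and it loses area at the rate $2\pi$.

The scheme of \cite{SBF} is $\dot z_i=\frac12(z_{i-1}+z_{i+1})-z_i$. It preserves star formations and convexity, and it decreases the perimeter. As its authors point out, however, the limiting shape is only elliptical, the area may increase, and a simple polygon may cross itself.

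Other polygon flows recover other parts of the smooth theorem. Linear flows generically lead to affine images of regular polygons \cite{CG,MM}. The Menger curvature flow makes most quadrilaterals circular \cite{JL}. Nakayama, Segur, and Wadati \cite{NSW} give a flow with decreasing perimeter and area rate $-2\pi$, and conjecture an equiangular limit. For their nonlinear $\beta$-polygon flow, Glickenstein and Liang \cite{GL} prove that triangles become regular and that the regular $n$-gon is locally stable for $n\ge5$. They record as open the question of whether some discrete version of \eqref{eq:csf} contracts \emph{every} embedded polygon to a regular point. In a separate line of work, simple polygons are convexified without crossings by motions that fix the side lengths \cite{CDR,CDIO}.

In this paper we answer that question for $n\neq4$. We start from the nearest-neighbor scheme
\begin{equation}\label{eq:nn}
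\dot z_i=X_i(z):=\frac{\phi_i}{l_{i-1}l_i\sin\phi_i}\,(z_{i-1}-2z_i+z_{i+1}),
\end{equation}
where $l_i=|z_{i+1}-z_i|$ and $\phi_i$ is the exterior angle at $z_i$. Each robot has the same heading as in \cite{SBF}, but a different speed. We claim no novelty for \eqref{eq:nn} or its elementary identities. It has the properties reported for the flow of \cite{NSW} and may coincide with it; we have not been able to compare the formulas.

We prove three results.
\begin{enumerate}
\item For $n\ne4$, \eqref{eq:nn} shrinks every convex $n$-gon to a regular point. It does the same for every simple $n$-gon whose arc-to-chord ratios stay bounded during the evolution (Theorem~\ref{thm:nn}).
\item After an explicit nonlocal correction of \eqref{eq:nn}, every simple $n$-gon stays simple and becomes convex, with decreasing perimeter and area rate $-2\pi$. For $n\ne4$ it shrinks to a regular point (Theorem~\ref{thm:main}). Thus the freedom from collisions that \cite{SBF} obtains for star formations holds for all simple polygons.
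\item For $n\ge6r+3$, no continuous, isometry-invariant law that uses $r$ neighbors on each side and shortens the regular $n$-gon can preserve simplicity (Theorem~\ref{thm:no}).
\end{enumerate}

\section{Polygon shortening}
This section fixes the notation, describes the two schemes, and states the main theorem.

\subsection{Simple $n$-gons}
Throughout, $n\ge3$, indices are taken modulo $n$, and $j=\sqrt{-1}$. We write $\ip{\cdot}{\cdot}$ for the real inner product on $\mathbb C$ or $\mathbb C^n$, and $x_\pm=\max\{\pm x,0\}$. Side $i$ joins $z_i$ to $z_{i+1}$, and
\[
e_i=z_{i+1}-z_i=l_i\tv_i,\qquad \tv_i=\ex^{j\theta_i},\qquad \nv_i=j\tv_i .
\]
An $n$-gon is \emph{simple} if its vertices are distinct and its sides meet only at the common endpoints of consecutive sides. Let $\cS\subset\mathbb C^n$ be the open set of simple $n$-gons numbered counterclockwise. On $\cS$ the exterior angles $\phi_i=\theta_i-\theta_{i-1}\in(-\pi,\pi)$ sum to $2\pi$. The polygon is \emph{convex} if all $\phi_i\ge0$, and \emph{strictly convex} if all $\phi_i>0$.

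The perimeter, area, and centroid are $P$, $A$, and $\tilde z=\frac1n\sum z_i$. The \emph{distortion} $\Lambda$ is the supremum, over distinct points $x,y$ on the sides, of the length of the shorter arc from $x$ to $y$ divided by $|x-y|$. A solution \emph{shrinks to a regular point} at time $T$ if, for some $z_*\in\mathbb C$, the points $(z_i(t)-z_*)/\sqrt{T-t}$ converge as $t\uparrow T$ to the consecutive vertices of a regular convex $n$-gon centered at $0$.

\subsection{Nearest-neighbor scheme}
Put $s_i=\phi_i/\sin\phi_i\ge1$, with $s_i=1$ when $\phi_i=0$. Then
\begin{equation}\label{eq:X}
X_i=s_i\left(\frac{\tv_i}{l_{i-1}}-\frac{\tv_{i-1}}{l_i}\right),
\end{equation}
so $X$ is smooth on $\cS$. Also put $b_i=\tan(\phi_i/2)$ and $a_i=\phi_ib_i+\phi_{i+1}b_{i+1}\ge0$.

\begin{lemma}\label{lem:ev}
Under \eqref{eq:nn} we have $\dot A=-2\pi$, $\dot P=-\sum a_i/l_i<0$, $\dot\theta_i=(\phi_{i+1}-\phi_i)/l_i^2$, and
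\begin{align}
\dot l_i&=\frac{s_i\cos\phi_i+s_{i+1}\cos\phi_{i+1}}{l_i}-\frac{s_i}{l_{i-1}}-\frac{s_{i+1}}{l_{i+1}},\label{eq:l}\\
\dot\phi_i&=(L\phi)_i:=\frac{\phi_{i+1}-\phi_i}{l_i^2}+\frac{\phi_{i-1}-\phi_i}{l_{i-1}^2}.\label{eq:phi}
\end{align}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:X}, $\ip{X_i}{\nv_i}=\phi_i/l_i$ and $\ip{X_{i+1}}{\nv_i}=\phi_{i+1}/l_i$. This gives $\dot\theta_i$ and \eqref{eq:phi}. It also shows that side $i$ sweeps area inward at the rate $(\phi_i+\phi_{i+1})/2$, and these rates sum to $2\pi$. Formula \eqref{eq:l} is $\ip{X_{i+1}-X_i}{\tv_i}$. Summing it and using $s_i(1-\cos\phi_i)=\phi_ib_i$ gives $\dot P$.
\end{IEEEproof}

\begin{lemma}\label{lem:heat}
The transition matrix of the linear system \eqref{eq:phi} over an interval of length $\tau>0$ has positive entries and row sums $1$. If $\tau\le1$ and $1\le l_i^{-2}\le B$ on the interval, every entry is at least $\ex^{-2B\tau}\tau^n/n!$.
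\end{lemma}
\begin{IEEEproof}
Constants solve \eqref{eq:phi}, which gives the row sums. If $0<c\le l_i^{-2}\le B$, then $L+2BI\ge cE$ entrywise, where $E$ is the adjacency matrix of the $n$-cycle. By the Peano-Baker series, the transition matrix is entrywise at least $\ex^{-2B\tau}\exp(c\tau E)$. Each entry of $\exp(c\tau E)$ is at least $(c\tau)^d/d!$ for some $d\le n$.
\end{IEEEproof}

Hence under \eqref{eq:nn}, $\min\phi_i$ is nondecreasing, $\max\phi_i$ is nonincreasing, and a convex polygon is strictly convex at all later times.

\subsection{Corrected scheme}
For $k\notin\{i,i+1\}$ define
\[
\delta_{ik}=|z_k-z_i|+|z_k-z_{i+1}|-l_i,\qquad \rho_{ik}=P/\delta_{ik},\qquad W=\max_{i,k}\rho_{ik}\ge1 .
\]
The quantity $\delta_{ik}$, taken from \cite{CDIO}, vanishes exactly when $z_k$ lies on side $i$. Fix any threshold $K\ge0$ and set
\[
G=\sum_{i,k}(\rho_{ik}-K)_+^2,\qquad \nu=\Big(\sum_i(\phi_i)_-^2\Big)^{1/2},\qquad U=\log\nu+G .
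\]
So $G$ penalizes near-contacts and $\nu$ measures nonconvexity. Let $Y=0$ on convex polygons, and otherwise let
\begin{equation}\label{eq:Y}
Y=-\ip{\nabla G}{X}_+\,\frac{\nabla U}{|\nabla U|^2}.
\end{equation}
Lemma~\ref{lem:grad} will show that $\nabla U\ne0$. Formula \eqref{eq:Y} is a pointwise minimum-norm control in the sense of \cite{FK}. Finally, we add a contraction that offsets any growth of $P$ or $A$ caused by $Y$, and we normalize the speed:
\[
\kappa=\max\Big\{0,\frac{\ip{\nabla P}{Y}}{P},\frac{\ip{\nabla A}{Y}}{2A}\Big\},\qquad Z_i=X_i+Y_i-\kappa(z_i-\tilde z),
\]
\begin{equation}\label{eq:full}
\dot z=\sigma Z,\qquad \sigma=-2\pi/\ip{\nabla A}{Z}.
\end{equation}
Since $P$ and $A$ are homogeneous of degrees $1$ and $2$,
\begin{equation}\label{eq:PA}
\ip{\nabla P}{Z}\le\ip{\nabla P}{X}<0,\qquad \ip{\nabla A}{Z}\le-2\pi ,
\end{equation}
and so $0<\sigma\le1$. If the polygon is convex or $W\le K$, then $Y=0$ and \eqref{eq:full} is exactly \eqref{eq:nn}.

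\begin{theorem}\label{thm:main}
Let $n\ge3$ and $K\ge0$. The right side of \eqref{eq:full} is locally Lipschitz on $\cS$. For every $z(0)\in\cS$, with $T=A(0)/2\pi$, the following hold.
\begin{enumerate}
\item[(i)] The solution exists and is simple on $[0,T)$. In particular, no robots collide before time $T$.
\item[(ii)] $\dot A=-2\pi$ and $\dot P<0$.
\item[(iii)] The polygon is strictly convex on some interval $(t_c,T)$ with $t_c<T$. If $z(0)$ is convex, one can take $t_c=0$.
\item[(iv)] If $n\ne4$, the polygon shrinks to a regular point at time $T$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:convex} and~\ref{sec:simple}. First we check that \eqref{eq:full} is a discretization of \eqref{eq:csf}.

\begin{lemma}\label{lem:cons}
Let $\mathbf x(p)$, $p\in\mathbb R/\mathbb Z$, be a smooth, counterclockwise, embedded curve with $\mathbf x'\ne0$. Take $z_i=\mathbf x(i/n)$ and $K=n^2$. For large $n$, the velocity of $z_i$ under \eqref{eq:full} is $\mathbf x''/|\mathbf x'|^2+O(n^{-2})$, evaluated at $p=i/n$.
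\end{lemma}
\begin{IEEEproof}
Taylor expansion gives this formula for $X_i$, so it is enough to show $W=O(n)$. Let $m$ be the cyclic distance from $i$ to $k$. Embeddedness gives $|z_k-z_i|\ge cm/n$ with $c>0$. Hence $\delta_{ik}\ge2(|z_k-z_i|-l_i)\ge c/n$ once $m$ exceeds a constant. For bounded $m$, the vertices involved are asymptotically equally spaced on a line, so $\delta_{ik}\ge(2-o(1))l_i$.
\end{IEEEproof}

The normal part of $\mathbf x''/|\mathbf x'|^2$ is $k\mathbf N$. This is the parametrization of \eqref{eq:csf} used by Deckelnick and Dziuk \cite{DD}.

\section{Convex becomes regular}\label{sec:convex}
In this section $z(t)$, $t\in[0,T_*)$, is a maximal solution of \eqref{eq:nn} in $\cS$, and $T=A(0)/2\pi$. By Lemma~\ref{lem:ev}, $T_*\le T$. We need several preliminary results. The first two exclude a breakdown before time $T$.

\begin{lemma}\label{lem:dist}
Every simple $n$-gon satisfies $P^2/A\le\frac92n^2\Lambda$. Every convex $n$-gon satisfies $\Lambda\le\frac\pi2(P^2/A)^2$.
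\end{lemma}
\begin{IEEEproof}
Let $x,y$ realize the diameter $D\ge P/n$. Take a line that is perpendicular to $xy$, meets its middle third, and avoids the vertices. Each of the two arcs from $x$ to $y$ crosses it an odd number of times. So one of the intervals in which the line meets the interior has an endpoint on each arc. Both arcs joining these endpoints have length at least $2D/3$, so the interval has length at least $2D/(3\Lambda)$. Integrating over the lines gives $A\ge2D^2/(9\Lambda)$.

A convex polygon has inradius $r\ge A/P$. If two boundary points subtend an angle $\alpha\le\pi$ at the incenter, their distance is at least $2r\sin(\alpha/2)\ge2r\alpha/\pi$. In polar coordinates about the incenter, the length element is at most $(P^2/r)\,d\alpha$. Thus $\Lambda\le\pi P^2/(2r^2)$.
\end{IEEEproof}

\begin{lemma}\label{lem:exist}
If $T_*<T$, then $\Lambda$ is unbounded on $[0,T_*)$. If $z(0)$ is convex, then $T_*=T$.
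\end{lemma}
\begin{IEEEproof}
Suppose that $T_*<T$ and $\Lambda$ is bounded. We first show that $z(t)$ converges as $t\uparrow T_*$. With $g_i=s_i/(l_{i-1}l_i)>0$,
\[
\dot e_i=g_{i+1}(e_{i+1}-e_i)+g_i(e_{i-1}-e_i).
\]
The bounded functions $x_i=\Re e_i$ solve the same system, so $\sum f(x_i)$ is nonincreasing for every smooth convex $f$. Taking $f(x)=\ex^{kx}$, $k=1,\dots,n$, shows that the power sums of the numbers $\ex^{x_i}$ converge. Hence the unordered $n$-tuple $\{x_i\}$ converges, and by continuity so does each $x_i$. The same holds for $\Im e_i$. Moreover $\max\Re z_i$ and $\max\Im z_i$ are bounded and nonincreasing, because each robot moves toward a point of the convex hull. So $z(t)$ converges.

If no side length tends to $0$, the distortion bound makes the limit simple, which contradicts maximality. Since $A$ has a positive limit, at least three sides have positive limiting length. We can therefore find a chain of sides $a,\dots,b-1$ that collapses to a point $q$, while the distinct sides $a-1$ and $b$ have positive limiting lengths.

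Set $\xi=\ip{z_a-q}{\tv_{a-1}}$ and $\eta=\ip{z_a-q}{\nv_{a-1}}$. Both tend to $0$. Since $\dot\theta_{a-1}$ is bounded,
\[
\dot\eta=\frac{\phi_a}{l_{a-1}}+O(1)=O(1),\qquad
\dot\xi=s_a\Big(\frac{\cos\phi_a}{l_{a-1}}-\frac1{l_a}\Big)+O(1)\to-\infty .
\]
Thus $\eta=O(T_*-t)$ and $\xi/(T_*-t)\to+\infty$. For $t$ near $T_*$, the point $y=z_a-\xi\tv_{a-1}$ therefore lies on side $a-1$, within $O(T_*-t)$ of $q$. By symmetry, side $b$ contains a point $y'$ within $O(T_*-t)$ of $q$. Any arc from $y$ to $y'$ passes through an endpoint of side $a-1$, so it has length at least $\min\{\xi,l_{a-1}-\xi\}=\xi$. Hence $\Lambda\to\infty$, a contradiction.

If $z(0)$ is convex and $T_*<T$, then $z(t)$ is convex and $P^2/A$ is bounded. By Lemma~\ref{lem:dist} so is $\Lambda$, which we have just excluded.
\end{IEEEproof}

The next lemma substitutes for Gage's monotonicity of the isoperimetric ratio \cite{Gage}.

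\begin{lemma}\label{lem:thin}
Let $n\neq4$ and $\eta>0$. There is an $R$ such that, under \eqref{eq:nn}, $\frac d{dt}(P^2/A)<0$ at every convex $n$-gon with $P^2/A\ge R$ and all $\phi_i\in[\eta,\pi-\eta]$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:ev} we must show that $\sum a_i/l_i>\pi P/A$. Suppose this fails along a sequence of such polygons with $P=2$ and $A\to0$. We may assume that all lengths and directions converge. The limiting directions are distinct, and sides of positive limiting length are parallel in the limit. So exactly two sides survive, with opposite directions and with lengths tending to $1$. They are not adjacent, since $\phi_i\le\pi-\eta$. The other sides form two nonempty chains, which we call caps. Since $n\neq4$, one cap has at least two sides.

For a side $i$ in a cap, let $\vartheta_i$ be its direction measured from the long side preceding that cap. Its limit lies in $(0,\pi)$. Let $w=\sum l_i\sin\vartheta_i$, summed over both caps. Each long side spans a triangle with the last vertex of the following cap. These two triangles have disjoint interiors, so $A\ge(1-o(1))w/2$. Together with the Cauchy-Schwarz inequality, this gives
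\[
\frac{\pi P}{A}\le\frac{4\pi+o(1)}{w},\qquad
\sum_i\frac{a_i}{l_i}\ge\frac1w\Big(\sum_{\rm caps}\sqrt{a_i\sin\vartheta_i}\Big)^2 .
\]
It remains to show that the limiting angles satisfy $\sum_{\rm caps}\sqrt{a_i\sin\vartheta_i}>2\sqrt\pi$.

For these angles put $u_i=(b_i+b_{i+1})\sin\vartheta_i$. Along one cap the direction runs from $0$ to $\pi$, and the identity $b_i(\sin\vartheta_{i-1}+\sin\vartheta_i)=\cos\vartheta_{i-1}-\cos\vartheta_i$ telescopes to give $\sum u_i=2$. Now $\phi_i\le\vartheta_i$, $\phi_{i+1}\le\pi-\vartheta_i$, and $\tan(x/2)/x$ is strictly increasing on $(0,\pi)$. By Cauchy-Schwarz again,
\[
\frac{u_i^2}{a_i\sin\vartheta_i}\le\sin\vartheta_i\Big(\frac{b_i}{\phi_i}+\frac{b_{i+1}}{\phi_{i+1}}\Big)\le f(\vartheta_i)+f(\pi-\vartheta_i)\le\frac4\pi ,
\]
where $f(x)=(1-\cos x)/x=\int_0^1\sin(xy)\,dy$ is concave on $[0,\pi]$. So each cap contributes at least $\sqrt\pi$. For the first side of a cap with two or more sides, $\phi_{i+1}<\pi-\vartheta_i$ and the middle inequality is strict.
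\end{IEEEproof}

On equiangular polygons, \eqref{eq:nn} is a crystalline curvature flow. The homothetic solutions of such flows were studied by Stancu \cite{Stancu}, and in general they are not unique without symmetry \cite{BCH}. We prove the uniqueness that we need by discretizing an argument of Ivaki and Milman \cite{IM}. Let $\gamma=2\pi/n$ and $\omega=\ex^{j\gamma}$, and define a symmetric circulant matrix $M$ by
\[
(Mh)_i=(h_{i-1}+h_{i+1}-2h_i\cos\gamma)/\sin\gamma .
\]
Its eigenvalues are $2(\cos k\gamma-\cos\gamma)/\sin\gamma$, $k=0,\dots,n-1$. Its kernel consists of the vectors $(\ip{c}{\omega^i})_i$ with $c\in\mathbb C$. Exactly one eigenvalue is positive, which yields Minkowski's inequality in the form
\begin{equation}\label{eq:mink}
p\cdot Mp>0,\ \ q\cdot Mp=0\quad\Longrightarrow\quad q\cdot Mq\le0,\ \text{with equality only if }Mq=0 .
\end{equation}

\begin{lemma}\label{lem:rigid}
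Let $n\ne4$. If all $h_i>0$ and $h_i(Mh)_i$ is a positive number independent of $i$, then $h$ is constant.
\end{lemma}
\begin{IEEEproof}
Scale $h$ so that $h_i(Mh)_i=1$. If $\sum u_i=0$, we may apply \eqref{eq:mink} with $p=h$ and $q_i=h_iu_i$. Expanding $q\cdot Mq$ gives
\begin{equation}\label{eq:poin}
\sum u_i^2\le\frac1{\sin\gamma}\sum h_ih_{i+1}(u_{i+1}-u_i)^2 .
\end{equation}
Put $d_i(h)=(h_{i+1}-h_{i-1})/(2\sin\gamma)$ and $m_i=(h_i+jd_i(h))\omega^i$. The $m_i$ are the midpoints of the sides of the polygon with outer normals $\omega^i$, support numbers $h_i$, and side lengths $(Mh)_i=1/h_i$. Thus $m_{i+1}-m_i=\frac j2(\omega^i/h_i+\omega^{i+1}/h_{i+1})$. Let $c$ be the mean of the $m_i$. Applying \eqref{eq:poin} to the real and imaginary parts of $m_i-c$ gives
\[
\sum|m_i-c|^2\le\frac1{4\sin\gamma}\sum(Mh)_i(h_{i-1}+h_{i+1}+2h_i\cos\gamma)=:Q(h).
\]
For every real vector $x$, expansion gives $Q(x)=\sum(x_i^2-d_i(x)^2)$. Since symmetric circulant matrices commute, $Q$ is unchanged by adding an element of $\ker M$. Take $x_i=h_i-\ip{c}{\omega^i}$. Then $m_i-c=(x_i+jd_i(x))\omega^i$, so
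\[
\sum\big(x_i^2+d_i(x)^2\big)\le\sum\big(x_i^2-d_i(x)^2\big).
\]
Hence $x_{i+2}=x_i$ for all $i$. The same periodicity holds for $Mx=Mh$, and therefore for $h$. If $n$ is odd we are done. If $n$ is even, $h_1(Mh)_1=h_2(Mh)_2$ reduces to $(h_1^2-h_2^2)\cos\gamma=0$, and $\cos\gamma\ne0$.
\end{IEEEproof}

We can now prove the main result for the nearest-neighbor scheme. For smooth curves, a bound on the distortion is supplied by Huisken's distance comparison principle \cite{Huisken}.

\begin{theorem}\label{thm:nn}
Let $n\ne4$, and let $z(t)$, $t\in[0,T_*)$, be a maximal solution of \eqref{eq:nn} in $\cS$. Suppose that $z(0)$ is convex, or that $\Lambda$ is bounded on $[0,T_*)$. Then $T_*=A(0)/2\pi$, and the polygon shrinks to a regular point at that time.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:exist} gives $T_*=T$. Also $P^2/A$ is bounded. If $\Lambda$ is bounded, this is Lemma~\ref{lem:dist}. If $z(0)$ is convex, it follows from Lemma~\ref{lem:thin}, because after any fixed positive time the angles stay in some interval $[\eta,\pi-\eta]$.

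Define $d\tau=dt/A$, so that $\tau\to\infty$ as $t\uparrow T$. The polygon $\zeta=(z-\tilde z)/\sqrt A$ obeys an autonomous equation in $\tau$, and its side lengths $\lambda_i=l_i/\sqrt A$ are bounded above. By \eqref{eq:phi},
\[
\frac d{d\tau}\sum(\phi_i-\gamma)^2=-2\sum\frac{(\phi_{i+1}-\phi_i)^2}{\lambda_i^2}\le-c\sum(\phi_i-\gamma)^2
\]
for some $c>0$. So $\phi_i\to\gamma$ exponentially in $\tau$.

For the side lengths we use $H=\sum\log\lambda_i$, a discrete form of the entropy of \cite{GH}. With $h_i=1/\lambda_i$, \eqref{eq:l} gives
\begin{equation}\label{eq:H}
\frac{dH}{d\tau}=n\pi-\sum s_i\big[2h_{i-1}h_i-(h_{i-1}^2+h_i^2)\cos\phi_i\big].
\end{equation}
When all $\phi_i=\gamma$, the sum is $\gamma\,h\cdot Mh$. The support numbers $p_i=-\ip{\zeta_i}{\nv_i}$ are bounded. For large $\tau$ they satisfy
\[
p\cdot\lambda=2,\qquad
\lambda_i=\frac{p_{i-1}-p_i\cos\phi_i}{\sin\phi_i}+\frac{p_{i+1}-p_i\cos\phi_{i+1}}{\sin\phi_{i+1}} .
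\]
So every limit of $(p,\lambda)$ as $\tau\to\infty$ has $\lambda=Mp$ and $p\cdot Mp=2$.

Suppose $H$ is not bounded below. Then there are times $\tau_k\to\infty$ at which $dH/d\tau\le0$ and along which $|h|\to\infty$. Pass to a subsequence along which $p$ converges and $h/|h|\to u$. Dividing \eqref{eq:H} by $|h|^2$ gives $u\cdot Mu\ge0$, while $h\cdot\lambda=n$ gives $u\cdot Mp=0$. By \eqref{eq:mink}, $u\in\ker M$, so $\sum u_i=0$. This is impossible for a unit vector with nonnegative entries.

Thus the $\lambda_i$ are bounded away from $0$, and the limit set $\Omega$ of $\zeta$ is a compact invariant set of equiangular polygons. On $\Omega$ put $q=h-\frac n2p$. Then $q\cdot Mp=0$, so by \eqref{eq:H} and \eqref{eq:mink},
\[
dH/d\tau=\gamma\big(n^2/2-h\cdot Mh\big)=-\gamma\,q\cdot Mq\ge0 .
\]
Equality forces $Mh=\frac n2\lambda$, and then the polygon is regular by Lemma~\ref{lem:rigid}. By invariance, equality holds wherever $H|_\Omega$ attains its maximum or its minimum. Both extremes therefore equal the value of $H$ at the regular $n$-gon of unit area. So $H$ is constant on $\Omega$, and every polygon in $\Omega$ is regular.

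The rates $d\theta_i/d\tau=(\phi_{i+1}-\phi_i)/\lambda_i^2$ are integrable, so $\zeta$ converges to a single regular polygon. At that polygon $\sum X_i=0$. Hence $d\tilde z/dt=o((T-t)^{-1/2})$, and $\tilde z=z_*+o(\sqrt{T-t})$ for some $z_*$. Since $A=2\pi(T-t)$, the proof is complete.
\end{IEEEproof}

\section{Simple stays simple}\label{sec:simple}
We turn to the corrected scheme. The function $U$ will decrease, so a polygon that approaches self-contact must be extremely close to convex. Lemma~\ref{lem:heat} will then make it convex before contact occurs.

We rely on the following theorem of Connelly, Demaine, and Rote. Its use to exclude critical points of a repulsive energy is due to Cantarella, Demaine, Iben, and O'Brien \cite{CDIO}.

\begin{lemma}[Connelly et al. \cite{CDR}]\label{lem:cdr}
Let $z$ be a simple nonconvex polygon with all $\phi_i\ne0$. There are velocities $v_i$ such that $\ip{v_i-v_k}{z_i-z_k}$ is zero for adjacent vertices and positive for all other pairs of distinct vertices.
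\end{lemma}

\begin{lemma}\label{lem:grad}
At every nonconvex $z\in\cS$ we have $\nabla U\neq0$.
\end{lemma}
\begin{IEEEproof}
Delete the vertices with $\phi_i=0$, apply Lemma~\ref{lem:cdr} to the reduced polygon, and extend $v$ affinely along its sides. On each side, $v$ is an infinitesimal rigid motion. Hence $\ip{v(x)-v(y)}{x-y}$ is affine in each of $x$ and $y$ along a side, and so it is nonnegative for all $x,y$ on the polygon.

To first order, then, $v$ fixes every $l_i$ and decreases no $\delta_{ik}$. Thus $\ip{\nabla G}{v}\le0$. The reduced polygon has at least four vertices, so in it the two neighbors of any vertex move strictly apart. By the law of cosines, every negative $\phi_i$ strictly increases. Thus $\ip{\nabla\nu}{v}<0$, and $\ip{\nabla U}{v}<0$.
\end{IEEEproof}

\begin{lemma}\label{lem:bounds}
For $w\ge1$, the set of $z\in\cS$ with $\tilde z=0$, $P=1$, and $W\le2w$ is compact. There is a $C=C(n)\ge1$ such that on this set, with $B=Cw^3$,
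\[
l_i^{-2},\ |X|,\ |\nabla\phi_i|,\ |\nabla\rho_{ik}|,\ |\nabla G|\le B,\qquad\text{and}\qquad |\nabla\nu|\ge1/B\ \text{ if }\nu>0 .
\]
\end{lemma}
\begin{IEEEproof}
The distance from $z_k$ to a nonincident side $i$ is at least $\delta_{ik}/2\ge1/(4w)$. A limit of such polygons has the same property and has no transversal crossing, so it is simple. This proves compactness.

Distinct vertices are also at least $1/(4w)$ apart. If $|\phi_i|\ge\pi/2$, the far endpoint of the shorter side at $z_i$ is within $\sin|\phi_i|$ of the longer side. So $\sin|\phi_i|\ge1/(4w)$ in that case, and $s_i\le4\pi w$ always. The upper bounds now follow from \eqref{eq:X} and direct differentiation.

If $\nu>0$, choose $a,b$ with $\phi_a\ge2\pi/n$ and $\phi_b\le-\nu/\sqrt n$. Rotate $e_b,\dots,e_{a-1}$ counterclockwise at unit rate. Keep $\sum e_i=0$ by changing $l_{a-1}$ and $l_a$, at rates of modulus at most $1/\sin\phi_a=O(w)$. This variation is realized by vertex velocities of size $O(w)$. It changes only the angles $\phi_a$ and $\phi_b$, and it decreases $\nu$ at a rate of at least $1/\sqrt n$. The lower bound follows.
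\end{IEEEproof}

\emph{Proof of Theorem~\ref{thm:main}:}
We begin with regularity. The gradients of $G$ and $\nu^2$ are locally Lipschitz, so by Lemma~\ref{lem:grad}, $Y$ is locally Lipschitz where $\nu>0$. There we have
\[
Y=-\nu\,\ip{\nabla G}{X}_+\frac{\nabla\nu+\nu\nabla G}{|\nabla\nu+\nu\nabla G|^2},\qquad
\nabla\nu=-\sum\frac{(\phi_i)_-}{\nu}\nabla\phi_i .
\]
In a small ball about a convex polygon, the denominator of $Y$ is bounded away from $0$ by Lemma~\ref{lem:bounds}. Also $\nabla\nu$ is bounded, with local Lipschitz constant $O(1/\nu)$. So $Y=O(\nu)$, and its local Lipschitz constant is uniformly bounded where $\nu>0$. Since $Y=0$ elsewhere, $Y$ is Lipschitz in the ball. It follows that $\sigma Z$ is locally Lipschitz on $\cS$.

Let $z(t)$, $t\in[0,T_*)$, be the maximal solution in $\cS$. Statement (ii) follows from \eqref{eq:full} and \eqref{eq:PA}, and it gives $T_*\le T$. It now suffices to show that $z(t_c)$ is convex for some $t_c<T_*$. Indeed, the solution of \eqref{eq:nn} starting from $z(t_c)$ is strictly convex afterward, so it also solves \eqref{eq:full}. Uniqueness, Lemma~\ref{lem:exist}, and Theorem~\ref{thm:nn} then give (i), (iii), and (iv).

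Suppose, to the contrary, that $\nu>0$ on $[0,T_*)$. Define a new time by $d\tau=\sigma\,dt/P^2$. The fields $X$ and $Y$ are homogeneous of degree $-1$. So every differentiable function $F$ that is invariant under translations and dilations satisfies
\[
dF/d\tau=\ip{\nabla F}{X+Y},
\]
with the right side evaluated at the normalized polygon $(z-\tilde z)/P$.

We note that
\begin{equation}\label{eq:cont}
\text{if $W$ is bounded on $[0,T_*)$, then $\tau\to\infty$ as $t\uparrow T_*$.}
\end{equation}
For in that case the normalized polygon stays in a compact subset of $\cS$. Hence $\sigma$ and $A/P^2$ are bounded away from $0$, and $|\dot z|=O(1/P)$. If $T_*<T$, then $z$ itself stays in a compact subset of $\cS$, contrary to maximality. So $T_*=T$, and $d\tau\ge c\,dt/(T-t)$ for some $c>0$.

From now on, lengths and gradients refer to the normalized polygon, for which $l_i\le1$. Put $\psi_i=(\phi_i)_-$. By \eqref{eq:phi} and summation by parts,
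\begin{equation}\label{eq:nu}
\nu\ip{\nabla\nu}{X}=\sum\frac{(\psi_{i+1}-\psi_i)(\phi_{i+1}-\phi_i)}{l_i^2}\le-\sum(\psi_{i+1}-\psi_i)^2\le-\frac{\nu^2}{n^2}.
\end{equation}
The last step uses the fact that some $\psi_i$ is zero. Since $\ip{\nabla U}{Y}=-\ip{\nabla G}{X}_+$, we obtain $dU/d\tau\le-1/n^2$. Therefore
\[
\nu\le\exp\big(U(0)-\tau/n^2-(W-K)_+^2\big).
\]
By \eqref{eq:cont}, at least one of $W$ and $\tau$ is unbounded. In either case $\inf\nu W^{12n}=0$. So there is a time at which the values $\nu_0$ of $\nu$ and $w$ of $W$ satisfy
\begin{equation}\label{eq:trig}
\nu_0<\tau_1^n/n!,\qquad\text{where}\quad \tau_1=\frac1{4nB^4},\quad B=Cw^3 .
\end{equation}
Reset $\tau$ to $0$ at that time.

As long as $\tau\le\tau_1$, $W\le2w$, and $\nu\le2\nu_0$, we have $\nu\le1/(2B^2)$, and Lemma~\ref{lem:bounds} gives
\[
|\nabla U|\ge\frac1{B\nu}-B\ge\frac1{2B\nu},\qquad |Y|\le2B^3\nu\le\min\{B,\,4B^3\nu_0\}.
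\]
During this period each $\rho_{ik}$ changes by at most $2B^2\tau_1<1\le w$. The angles satisfy
\[
d\phi/d\tau=L\phi+\varepsilon,\qquad |\varepsilon_i|=|\ip{\nabla\phi_i}{Y}|\le4B^4\nu_0=\frac{\nu_0}{n\tau_1},
\]
so by \eqref{eq:nu}, $\nu$ increases by at most $\nu_0/\sqrt n$. Hence neither $W=2w$ nor $\nu=2\nu_0$ is reached, and by \eqref{eq:cont} the solution exists up to $\tau=\tau_1$.

At $\tau=0$ the positive angles sum to at least $2\pi$, and every angle is at least $-\nu_0$. Variation of constants, Lemma~\ref{lem:heat}, and \eqref{eq:trig} now give, for every $i$,
\[
\phi_i(\tau_1)\ge2\pi\,\ex^{-2B\tau_1}\frac{\tau_1^n}{n!}-\nu_0-\frac{\nu_0}n\ge\Big(\frac{2\pi}{\ex}-2\Big)\frac{\tau_1^n}{n!}>0 .
\]
This contradicts $\nu>0$. \hfill$\Box$

\section{Limitations of the schemes}
The correction \eqref{eq:Y} requires a robot to detect near-contacts with distant parts of the ring. It also uses several sums over the whole formation. The next theorem shows that sensing a fixed number of neighbors along the ring cannot suffice. We call a law \emph{isometry-invariant} if its velocities are unchanged by translations of the positions, and rotate and reflect along with them.

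\begin{theorem}\label{thm:no}
Let $r\ge1$ and $n\ge6r+3$. Consider an isometry-invariant law $\dot z_i=f_i(z_{i-r},\dots,z_{i+r})$, where each $f_i$ is continuous on the set of simple polygonal arcs with $2r+1$ vertices. If $\dot P<0$ at a regular $n$-gon, then there is a simple $n$-gon from which every solution drives a vertex into the interior of a nonincident side.
\end{theorem}
\begin{IEEEproof}
At the regular $n$-gon, $\dot P=-\tan(\pi/n)\sum\ip{\dot z_i+\dot z_{i+1}}{\nv_i}$. So the midpoint of some side $i$ has positive inward velocity. Place this side on the real axis, centered at $0$, with the interior above it.

Keep $z_{i-r},\dots,z_{i+r+1}$ where they are. Close this arc by three segments, running from $z_{i+r+1}$ to $l_i/4+j\delta$, then to $-l_i/4+j\delta$, and then to $z_{i-r}$. Put $r$ vertices in the interior of each outer segment. Put all remaining vertices, of which there are at least $2r+1$, along the middle segment, including its endpoints. For small $\delta>0$ the resulting $n$-gon $z^\delta$ is simple.

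No $2r+1$ consecutive vertices include both an endpoint of side $i$ and a vertex of the middle segment. So they form a simple arc even when $\delta=0$, and the law is continuous near $z^0$.

Choose a vertex $z_k$ whose $2r$ neighbors all lie on the middle segment. At $z^0$ its velocity is horizontal, by invariance under reflection in the real axis. The endpoints of side $i$ have the same velocities as in the regular $n$-gon. We may arrange that $z_k=0$ at $z^0$. Then, in a fixed ball about $z^0$, the height of $z_k$ above the line of side $i$ has derivative at most $-c<0$, and $z_k$ projects into the interior of that side. For small $\delta$, solutions from $z^\delta$ stay in this ball for a time independent of $\delta$. So contact occurs by time $\delta/c$.
\end{IEEEproof}

For $n\ge9$ this applies to the linear scheme of \cite{SBF}, to the flows of \cite{GL}, and to \eqref{eq:nn} itself. In particular, Theorem~\ref{thm:nn} does not extend to all simple polygons.

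Our schemes have three further limitations. First, $n=4$ must be excluded from the statements about regular limits. A rectangle with sides $l_1,l_2$ obeys $\dot l_1=-\pi/l_2$ and $\dot l_2=-\pi/l_1$, so it keeps its shape. Second, unlike in \cite{SBF}, the centroid may move, and we do not claim that a star formation remains a star formation, only that it remains simple. Third, as with \eqref{eq:csf}, the speeds are unbounded as $t\uparrow T$. For $n\neq4$ this can be avoided by multiplying \eqref{eq:full} by $A$. The robots then follow the same paths with bounded speeds, and they approach $z_*$ exponentially.

\section{Conclusion}
The flow \eqref{eq:full} keeps every simple $n$-gon simple, makes it convex, and reproduces the length and area laws of curve shortening. For $n\ne4$ the robots meet in an asymptotically regular formation. Once the formation is convex, each robot needs to see only its two neighbors.

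Two questions remain. Theorem~\ref{thm:no} leaves room for a law in which each robot senses whatever is physically near it but uses no global sums, and we do not know whether such a law can satisfy all of Theorem~\ref{thm:main}. Also, Lemma~\ref{lem:cons} gives only consistency with \eqref{eq:csf}. Convergence of the trajectories as $n\to\infty$ has not been proved here.

\begin{thebibliography}{99}
\bibitem{SBF} S. L. Smith, M. E. Broucke, and B. A. Francis, ``Curve shortening and the rendezvous problem for mobile autonomous robots,'' \emph{IEEE Trans. Automat. Control}, vol. 52, 2007; arXiv:cs/0605070.
\bibitem{Gage} M. E. Gage, ``An isoperimetric inequality with applications to curve shortening,'' \emph{Duke Math. J.}, vol. 50, 1983.
\bibitem{GH} M. Gage and R. S. Hamilton, ``The heat equation shrinking convex plane curves,'' \emph{J. Differential Geom.}, vol. 23, 1986.
\bibitem{Grayson} M. A. Grayson, ``The heat equation shrinks embedded plane curves to round points,'' \emph{J. Differential Geom.}, vol. 26, 1987.
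\bibitem{CG} B. Chow and D. Glickenstein, ``Semidiscrete geometric flows of polygons,'' \emph{Amer. Math. Monthly}, vol. 114, pp. 316--328, 2007.
\bibitem{MM} J. McCoy and J. Meyer, ``Linear semi-discrete polyharmonic flows of closed polygons,'' arXiv:2502.05243.
\bibitem{JL} T. Jecko and J.-C. L\'eger, ``Polygon shortening makes (most) quadrilaterals circular,'' \emph{Bull. Korean Math. Soc.}, vol. 39, 2002.
\bibitem{NSW} K. Nakayama, H. Segur, and M. Wadati, ``A discrete curve-shortening equation,'' \emph{Methods Appl. Anal.}, vol. 4, 1997.
\bibitem{GL} D. Glickenstein and J. Liang, ``Asymptotic behavior of $\beta$-polygon flows,'' \emph{J. Geom. Anal.}, vol. 28, 2018; arXiv:1610.03598.
\bibitem{CDR} R. Connelly, E. D. Demaine, and G. Rote, ``Straightening polygonal arcs and convexifying polygonal cycles,'' \emph{Discrete Comput. Geom.}, vol. 30, pp. 205--239, 2003.
\bibitem{CDIO} J. H. Cantarella, E. D. Demaine, H. N. Iben, and J. F. O'Brien, ``An energy-driven approach to linkage unfolding,'' in \emph{Proc. 20th ACM Symp. Computational Geometry}, 2004.
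\bibitem{FK} R. A. Freeman and P. V. Kokotovi\'c, \emph{Robust Nonlinear Control Design}. Birkh\"auser, 1996.
\bibitem{DD} K. Deckelnick and G. Dziuk, ``On the approximation of the curve shortening flow,'' in \emph{Calculus of Variations, Applications and Computations}, Pitman Res. Notes Math., vol. 326, 1995.
\bibitem{Stancu} A. Stancu, ``The discrete planar $L_0$-Minkowski problem,'' \emph{Adv. Math.}, vol. 167, 2002.
\bibitem{BCH} T. Baumbach, Z. Chen, and M. Henk, ``On the solution sets of the cone-volume map,'' arXiv:2610.21533.
\bibitem{IM} M. N. Ivaki and E. Milman, ``Uniqueness of solutions to a class of isotropic curvature problems,'' arXiv:2304.12839.
\bibitem{Huisken} G. Huisken, ``A distance comparison principle for evolving curves,'' \emph{Asian J. Math.}, vol. 2, 1998.
\end{thebibliography}

\end{document}
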